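# Sharp Bounds on the Intra-List Distance of Dispersed Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Intra-list distance (ILD) and dispersion score a set of $k$ items by its average and its minimum pairwise distance, respectively. Let $\delta$ be the optimal dispersion divided by the diameter. Ohsaka and Togashi proved that greedy maximization of dispersion approximates the optimal ILD within $\max\{\delta/2,1/k\}$, and exact maximization within $\delta$.

We replace these guarantees with sharp ones. For every $k\ge9$, we determine the worst-case factor of the greedy heuristic *exactly* when $\delta\ge1/2$, and within a factor $k/(k-1)$ otherwise. Uniformly in $\delta$, it is asymptotic to $F_k(\delta/2)$, where $F_k(x)=\min_{m\ge2}\frac{m}{m-1}(x+\frac mk)$. For exact maximization with a natural tie-breaking rule, we improve $\delta$ to $(1-o(1))F_k(\delta)$. Both bounds are asymptotically best possible among methods that approximate dispersion within a constant. For the second this is unconditional. For the first it concerns polynomial-time methods and rests on a complexity hypothesis.

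## 1 Introduction

A diversified recommendation list should contain items that are far apart on average, and it should avoid near-duplicates. *Intra-list distance* (ILD) measures the first property and *dispersion* the second. A system usually optimizes only one objective, so it matters how much of the other comes with it.

Ohsaka and Togashi [10] studied this question. They showed that maximizing ILD guarantees nothing about dispersion. Their main theorem [10, Theorem 4.2] concerns the opposite direction. Let $D$ be the diameter, $d_k^*$ the best dispersion of $k$ items, and $\rho(S)$ the ILD of $S$ divided by the optimal ILD. Then an optimal set $S^*$ and a greedy set $S^{\mathrm{Gr}}$ for dispersion satisfy

$$\rho(S^*)\ge\frac{d_k^*}{D},\qquad \rho(S^{\mathrm{Gr}})\ge\max\Big\{\frac{d_k^*}{2D},\frac1k\Big\}.\tag{1}$$

They also showed that (1) is tight up to constant factors when ties are resolved adversarially [10, Claim 4.3]. This leaves three questions. *What is the true factor? Is exact maximization really worse than greedy maximization when $d_k^*/D$ is small? Can another algorithm do better while keeping the items dispersed?*

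### 1.1 Our Contributions

Our answers involve the function

$$F_k(x)\triangleq\min_{m\in\{2,3,\dots\}}\frac{m}{m-1}\Big(x+\frac mk\Big),$$

which is at least $x+4/k$.

We first determine the worst-case factor of the greedy heuristic for all $k\ge9$ (Theorem 4.2). The answer is exact if $d_k^*/D\ge1/2$, and accurate to a factor $k/(k-1)$ otherwise. It is asymptotic to $F_k(d_k^*/2D)$, which is up to six times the bound in (1). For $k\ge15$, the data-independent guarantee $1/k$ becomes $(k-1)/\lfloor k^2/4\rfloor$, and this value is exact.

We then show that *the weakness of exact maximization is caused by ties*. An optimal set with the fewest closest pairs achieves $(1-o(1))F_k(d_k^*/D)$ (Theorem 4.4). This exceeds the first bound in (1) by an unbounded factor as $d_k^*/D\to0$.

Finally, we prove that no well-dispersed set beats $F_k(d_k^*/D)$ in the worst case (Claim 4.5). Under a complexity hypothesis, no polynomial-time algorithm for finding such a set beats $F_k(d_k^*/2D)$ by a constant factor (Theorem 4.6).

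## 2 Related Work

*Optimizing One Objective.* Farthest-first selection [5] is a $\frac12$-approximation for dispersion [12]. ILD also admits $\frac12$-approximations [1, 6]. Encoding a graph by two distance values is a standard source of hardness for both problems [2, 12]. We combine that encoding with a theorem of Manurangsi [8].

*Relating the Objectives.* The closest work is [10], and we know of no earlier improvement of (1). Our examples extend its two-cluster construction. Parreño et al. [11] compare diversity objectives empirically, and Fahrbach et al. [4] combine dispersion with a submodular utility. Core-set constructions [3, 7] map an optimal set to nearby representatives, an idea that we borrow. For ILD, Ceccarello et al. [3] add points to the farthest-first set so that this map is injective. We quantify the loss when no points may be added.

*Proof Techniques.* We adapt three classical ideas: routing through a random intermediate point [13], half-integral rounding [9], and the symmetrization used to prove Turán's theorem [14].

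## 3 Preliminaries

*Notations.* An input consists of $n$ items, a metric $d$, and an integer $k$. Throughout, $9\le k\le n$ and $K\triangleq\binom k2$. For a $k$-set $S$, let $W(S)$ be the sum and $\mathsf{disp}(S)$ the minimum of its $K$ pairwise distances. Thus $\mathsf{ILD}(S)=W(S)/K$ and $\rho(S)=W(S)/\max_{|O|=k}W(O)$.

The Turán number $t_m$ is the largest number of pairs separated by a partition of $k$ objects into at most $m$ classes. We set $t_0=0$ and use the standard facts

$$t_2=\lfloor k^2/4\rfloor,\qquad t_3=\lfloor k^2/3\rfloor,\qquad \Big(1-\frac1m\Big)K\le t_m\le\Big(1-\frac1m\Big)\frac{k^2}2.$$

*Greedy Heuristic.* On dispersion, the heuristic of [10] is farthest-first selection. It starts from any item $g_1$ and chooses $g_j$ farthest from $\{g_1,\dots,g_{j-1}\}$, with arbitrary ties. Call this distance $r_j$. Then $r_2\ge\dots\ge r_k=\mathsf{disp}(S^{\mathrm{Gr}})\ge d_k^*/2$ [12].

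*Nets.* A $k$-set $S$ is an *$r$-net* if $\mathsf{disp}(S)\ge r$ and every item is within distance $r$ of $S$. In particular, $S^{\mathrm{Gr}}$ is an $r_k$-net.

## 4 Theoretical Comparison

Section 4.1 introduces the quantities that govern the worst case. Section 4.2 states our results, and Section 4.3 interprets them. All proofs are in Appendix A.

### 4.1 Our Methodology

For $\delta\in(0,1]$, let $R_k(\delta)$ be the infimum of $\rho(S^{\mathrm{Gr}})$ over all inputs with $d_k^*/D\ge\delta$ and all runs of the heuristic.

The proof of (1) bounds the optimal ILD by $D$. We instead assign each item of a competing set to a nearby selected item, which gives the selected items integer weights. We then show that it suffices to place the weighted items at three possible distances from the others. A profile records the weights and these three levels.

**Definition 4.1.** A *profile* is a pair $(w,\ell)\in\mathbb Z_{\ge0}^k\times\{0,1,2\}^k$ such that $\sum_iw_i=k$, the number $s$ of positive weights satisfies $2\le s\le k/2$, and $\ell_i=0$ whenever $w_i=0$. Write $\ell_{ij}\triangleq\min\{2,\ell_i+\ell_j\}$. For $x\in(0,\frac14]$ and $h=\frac12-2x$, define

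$$A\triangleq xK+x\binom s2+h\sum_{i<j}\ell_{ij},\qquad B\triangleq2xK+\sum_{i<j}w_iw_j(2x+h\ell_{ij}).$$

Let $\Lambda_k(x)$ be the minimum of $A/B$ over all profiles.

### 4.2 Our Results

Our main result describes the worst case of the greedy heuristic.

**Theorem 4.2.** *Let $k\ge9$.*

1. *If $\frac12\le\delta\le1$, then*
$$R_k(\delta)=\frac12\min_{3\le m\le k-1}\frac{\delta K+(1-\delta)\binom{m+1}2}{\delta K+(1-\delta)t_m}.$$
2. *If $0<\delta\le\frac12$, then*
$$\Lambda_k(\delta/2)\le R_k(\delta)\le\frac k{k-1}\Lambda_k(\delta/2).$$

***Remark:*** These guarantees strictly improve the greedy bound in (1) for every $\delta<1$. At $\delta=1$, the value $\frac12$ is exact.

The lower bound in the second part holds for all nets, and it has a simple relaxation.

**Theorem 4.3.** *Let $x\in(0,\frac14]$. Every $r$-net $S$ with $r\ge xD$ satisfies*

$$\rho(S)\ge\Lambda_k(x)\ge\min_{m\in\{0,2,3,\dots,k\}}\frac{x+(1-4x)\,m/k}{4x+(1-4x)\,t_m/K}.\tag{2}$$

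***Remark:*** The gain is visible at ordinary list lengths. For $k=50$, the right side of (2) and Theorem 4.2(1) give the following greedy guarantees, rounded down.

| $d_k^*/D$ | $\to0$ | $0.04$ | $0.2$ | $0.5$ |
|---|---|---|---|---|
| Bound (1) | 0.020 | 0.020 | 0.100 | 0.250 |
| This paper | 0.078 | 0.103 | 0.168 | 0.271 |

We next include exact maximization. Among the $k$-sets of dispersion $d_k^*$, let $S^\dagger$ be any set with the fewest pairs at distance exactly $d_k^*$.

**Theorem 4.4.** *For every input, with $\delta=d_k^*/D$ and absolute implied constants,*

$$\rho(S^\dagger)\ge\big(1-O(k^{-1/2})\big)F_k(\delta),\qquad \rho(S^{\mathrm{Gr}})\ge\big(1-O(k^{-1/2})\big)F_k(\delta/2).$$

*If $k\ge15$, both ratios are also at least $(k-1)/\lfloor k^2/4\rfloor$.*

***Remark:*** When all distances are distinct, every optimal set qualifies as $S^\dagger$. In general some tie-breaking is necessary, by [10, Claim 4.3]. At $\delta=2/k$, the greedy bound in (1) is $1/k$, whereas $F_k(\delta/2)=6/k$.

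The next claim shows that these bounds on $S^\dagger$, and the data-independent bound on $S^{\mathrm{Gr}}$, are tight.

**Claim 4.5.**

1. *For all $0<\eta<\delta\le1$, there is an input with $D=1$ and $d_k^*=\delta$ in which every $k$-set of dispersion greater than $\eta$ has $\rho\le F_k(\delta)$.*
2. *There is a sequence of inputs on the real line along which $\rho$ tends to $(k-1)/\lfloor k^2/4\rfloor$ for every greedy set and every dispersion-optimal set.*

***Remark:*** The threshold $\eta$ can be arbitrarily small. Merely excluding near-duplicates already forces the loss $F_k(\delta)$.

The remaining difference between $F_k(\delta)$ and $F_k(\delta/2)$ is computational. The *Almost-Exponential Time Hypothesis* (Almost-ETH) [8] asserts that for no $\gamma>0$ can 3SAT on $N$ variables be decided deterministically in time $O(2^{N^{1-\gamma}})$.

**Theorem 4.6.** *Assume Almost-ETH. Fix rationals $\alpha,\epsilon\in(0,1)$ and a rational-valued function $\delta(k)\in(0,1]$ computable in time polynomial in $k$. No deterministic polynomial-time algorithm returns, for all large $k$ and all inputs with $d_k^*/D=\delta(k)$, a $k$-set $S$ with*

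$$\mathsf{disp}(S)\ge\alpha d_k^*\quad\text{and}\quad\rho(S)\ge(1+\epsilon)F_k(\delta(k)/2).$$

***Remark:*** This covers every efficient rule for choosing the first item or breaking ties in the greedy heuristic. It is our only conditional result.

### 4.3 Lessons Learned

- **Pros of dispersion:** The two terms in the greedy bound of (1) reinforce each other, since $F_k(\delta/2)\ge\delta/2+4/k$. Exact maximization has the same benefit once ties are broken by counting closest pairs.
- **Cons of dispersion:** Suppose that a central group of items is surrounded by a few distant groups of near-duplicates. ILD draws repeatedly from the distant groups, while a dispersed set can use each only once. Asymptotically, such inputs are the worst case.

## 5 Conclusions

We obtained sharp bounds on the ILD that follows from maximizing dispersion, together with matching limits for other selection methods. Two questions remain. One is to close the gap of $k/(k-1)$ in Theorem 4.2(2). The other is to find the dependence on $\delta$ for Euclidean inputs, since our examples use general metrics except in Claim 4.5(2).

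## A Omitted Proofs in Section 4

We use two lemmas. We also use freely that a ratio of sums of positive terms is at least the smallest termwise ratio.

**Lemma A.1.** *For $h\ge0$, there is a random nondecreasing map $\lambda:[0,2h]\to\{0,1,2\}$ with $\lambda(0)=0$ such that, for all $a,b$,*

$$h\,\mathbb E[\lambda(a)]=a,\qquad h\,\mathbb E[\min\{2,\lambda(a)+\lambda(b)\}]=\min\{2h,a+b\}.$$

*Proof.* The case $h=0$ is trivial. Otherwise, draw $\theta$ uniformly from $(0,h)$ and let $\lambda(a)=\mathbf 1[a>\theta]+\mathbf 1[a>2h-\theta]$. The first identity is immediate.

For the second, pair the event $a>\theta$ with $b>2h-\theta$, and the event $b>\theta$ with $a>2h-\theta$. If $a+b\le2h$, at most one event of each pair occurs, so the first identity applies. Otherwise at least one event of each pair occurs, and the minimum is always $2$. ∎

**Lemma A.2.** *Let nonnegative integers $w_i$ sum to $k$. Suppose that $n_1$ of the levels $\ell_i\in\{0,1,2\}$ equal $1$ and $n_2$ equal $2$. Then*

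$$\sum_{i<j}w_iw_j\ell_{ij}\le\begin{cases}2t_{n_2+1}&\text{if }n_1=0,\\ t_{n_2+1}+t_{n_2+2}&\text{if }n_1=1,\\ 2t_{n_1+n_2}&\text{if }n_1\ge2.\end{cases}$$

*Proof.* If $n_1=0$, treat all level-0 indices as one class. The sum is then twice the number of separated pairs.

If $n_1=1$, each $\ell_{ij}$ is the average of its values after changing the single level $1$ to $0$ and to $2$. Apply the first case twice.

If $n_1\ge2$, let $u$ and $v$ be the total weights at levels $0$ and $1$. Some level-1 index has weight $y\le v/2$. Moving all level-0 weight to it changes the sum by $2u(v-y)-uv\ge0$. The new sum is twice the number of pairs separated by $n_1+n_2$ classes. ∎

### Proof of Theorem 4.3

Rescale so that $r=x$, and hence $D\le1$. Put $h=\frac12-2x$ and $c=1/\Lambda_k(x)$. A profile with three balanced weights and all levels zero has
$$\frac AB=\frac{K+3}{2K+2t_3}\le\frac13,$$
because $t_3\ge2K/3$ and $K\ge36$. Thus $c\ge3$.

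Fix a $k$-set $O$. The first four steps show that $W(O)\le cW(S)$.

*Step 1: Assigning weights.* Identify $S$ with $\{1,\dots,k\}$. Assign each item of $O$ to a nearest item of $S$, and let $w_i$ count the items assigned to $i$. The metric $d'_{ij}=\min\{d(i,j),1-2x\}$ takes values in $[x,2x+2h]$ on distinct items of $S$. Items assigned to $i$ and $j$ are at distance at most $2x+d'_{ij}$, also when $i=j$. Hence

$$W(O)-cW(S)\le\Delta\triangleq2xK+\sum_{i<j}(w_iw_j-c)\,d'_{ij}.$$

If $w_iw_j\le c$ for all $i\ne j$, then $\sum_{i<j}w_iw_j\le K$ gives $\Delta\le(3-c)xK\le0$. We may therefore assume that some product exceeds $c$.

*Step 2: Routing through items of weight zero.* Let $T=\{i:w_i>0\}$ and $Z=S\setminus T$. Then $z\triangleq|Z|=\sum_{j\in T}(w_j-1)>0$. Define

$$a_i=\frac1z\sum_{v\in Z}(d'_{iv}-x)\ge0\quad(i\in T),\qquad e_{ij}=\max\{w_iw_j-c,0\}.$$

Averaging the triangle inequality over $Z$ gives $d'_{ij}-x\le x+\min\{2h,a_i+a_j\}$ for $i,j\in T$.

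Write $d'_{ij}=x+(d'_{ij}-x)$ in $\Delta$, and consider the contribution of the second summand. A pair within $T$ contributes at most $e_{ij}(x+\min\{2h,a_i+a_j\})$. The pairs between $T$ and $Z$ contribute $-cz\sum_ia_i$ in total. Pairs within $Z$ contribute at most zero. Therefore $\Delta\le xP(w)+Q(a)$, where

$$P(w)=(2-c)K+\sum_{i<j}(w_iw_j+e_{ij}),$$
$$Q(a)=\sum_{\{i,j\}\subseteq T}e_{ij}\min\{2h,a_i+a_j\}-cz\sum_{i\in T}a_i.$$

*Step 3: Rounding to three levels.* If $i\in T$ and $w_i\le c$, then
$$\sum_{j\in T\setminus\{i\}}e_{ij}\le c\sum_{j\in T}(w_j-1)=cz.$$
Resetting this $a_i$ to zero therefore does not decrease $Q$. Neither does replacing any $a_i$ by $\min\{a_i,2h\}$. After these changes, Lemma A.1 provides levels $\ell_i$ with $Q(a)\le Q(h\ell)$ such that $\ell_i>0$ only if $w_i>c$. Give the items of $Z$ level $0$.

If $i,j\in T$ and $\ell_{ij}>0$, then $w_iw_j>c$, so $e_{ij}=w_iw_j-c$. If $j\in Z$, then $\ell_{ij}=\ell_i$ and $w_iw_j=0$. Consequently,

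$$\Delta\le xP(w)+hN(w),\qquad\text{where } N(w)\triangleq\sum_{i<j}(w_iw_j-c)\,\ell_{ij}.\tag{3}$$

*Step 4: Merging small weights.* Order the positive weights as $w_1\ge\dots\ge w_s$, so that $w_1w_2>c$. Suppose that two of them have product at most $c$, and take the least $i$ with $w_iw_{i+1}\le c$. Then $i\ge2$ and $w_{i-1}w_i>c$. Both $w_i$ and $w_{i+1}$ are at most $c$, so both indices have level $0$.

Replace $(w_i,w_{i+1})$ by $(w_i+w_{i+1},0)$. This leaves $N$ unchanged and lowers the sum of all pairwise products by $w_iw_{i+1}$. The term $e_{i,i+1}$ remains zero. For every other $j$, the sum $e_{ij}+e_{i+1,j}$ does not decrease. For $j=i-1$, it increases by
$$\min\{c,\,w_{i-1}w_{i+1}\}\ge w_iw_{i+1}.$$
Thus $P$ does not decrease. Some product still exceeds $c$, and positive levels still have weight above $c$. We can therefore repeat until every two positive weights have product above $c$.

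Since $c\ge3$, either all positive weights are now at least $2$, or one is $1$ and the rest are at least $4$. In both cases $2\le s\le k/2$, so $(w,\ell)$ is a profile. Moreover, $\sum e_{ij}=\sum w_iw_j-c\binom s2$. The right side of (3) now equals $B-cA\le0$. This proves $\rho(S)\ge\Lambda_k(x)$.

*Step 5: The relaxation.* Consider a profile, with $n_1,n_2$ as in Lemma A.2. If $n_1=1$, then $(A,B)$ is the average of its values on two profiles with $n_1=0$, so we may assume $n_1\ne1$. Counting pairs gives
$$\sum_{i<j}\ell_{ij}=(n_1+n_2)(k-1)+n_2(k-n_1-n_2).$$
Take $m=n_1+n_2$ if $n_1\ge2$, take $m=n_2+1$ if $n_1=0<n_2$, and take $m=0$ otherwise. In the second case, $n_2(k-n_2)\ge k-1$. Hence in all cases $A\ge xK+hm(k-1)$, and Lemma A.2 gives $B\le4xK+2ht_m$. Dividing by $K$ proves (2). ∎

### Proof of Theorem 4.2

Put $x=\delta/2$. Since $r_k\ge xD$, Theorem 4.3 gives the lower bound in part 2.

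*Lower bound in part 1.* Here we put $h=\frac12-x$, so $h\le x$. Rescale so that $r_k=x$ and $D\le1$. Using Lemma A.1, let $\lambda_j=\lambda(\min\{r_j-x,2h\})$. Then $\lambda_2\ge\dots\ge\lambda_k=0$ and

$$W(S^{\mathrm{Gr}})\ge\sum_{j=2}^k(j-1)r_j\ge xK+h\,\mathbb E[U],\qquad U\triangleq\sum_{j=2}^k(j-1)\lambda_j.\tag{4}$$

Fix a $k$-set $O$. For $o\in O$ and $1\le j<k$, let $\pi_j(o)$ be the least index of an item nearest to $o$ among $g_1,\dots,g_j$. This index is nondecreasing in $j$, and $d(o,g_{\pi_j(o)})\le r_{j+1}$.

For distinct $o,o'\in O$, consider the pairs $(j,j')$ with $\pi_j(o)=\pi_{j'}(o')$, which include $(1,1)$. One of them is largest in both coordinates: take the largest value common to the two sequences and its last occurrence in each. For this pair, define
$$v(o,o')=\min\{2,\lambda_{j+1}+\lambda_{j'+1}\}.$$
Then $d(o,o')\le\min\{1,r_{j+1}+r_{j'+1}\}=2x+h\,\mathbb E[v(o,o')]$. With $V$ denoting the sum of $v$ over all pairs in $O$, we obtain

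$$W(O)\le2xK+h\,\mathbb E[V].\tag{5}$$

Fix an outcome of $\lambda$. Let $p$ and $q$ be the least positive integers with $\lambda_{p+1}\le1$ and $\lambda_{q+1}=0$. Then $p\le q\le k-1$ and $U=\binom p2+\binom q2$. Partition $O$ according to $\pi_q$ into classes of sizes $w_1,\dots,w_q$. Within a class, $v=0$.

If $o$ lies in a class with index above $p$ and $o'$ lies in class $\pi_p(o)$, then $v(o,o')\le\lambda_{p+1}+\lambda_{q+1}\le1$. These pairs are distinct for different $o$. Therefore

$$V\le2\sum_{i<j}w_iw_j-\Big(\min_{i\le p}w_i\Big)\sum_{j>p}w_j=\sum_{i<j}w_iw_j\ell_{ij}.$$

Here a smallest class among the first $p$ has level $0$, the other $p-1$ have level $2$, and the last $q-p$ classes have level $1$.

Let $C_m=\min\{m(m-1),\binom{m+1}2\}$. Lemma A.2 gives three cases:

- If $q=p$, then $U\ge C_p$ and $V\le2t_p$.
- If $q=p+1$, then $U=p^2\ge(C_p+C_{p+1})/2$ and $V\le t_p+t_{p+1}$.
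- If $q\ge p+2$, then $U\ge C_{q-1}$ and $V\le2t_{q-1}$.

Thus, in every outcome,
$$\frac{xK+hU}{2xK+hV}\ge\min_{1\le m\le k-1}f_m,\qquad f_m\triangleq\frac{xK+hC_m}{2xK+2ht_m}.$$
By (4) and (5), $\rho(S^{\mathrm{Gr}})\ge\min_mf_m$. For $m\ge3$ we have $C_m=\binom{m+1}2$, so $f_m$ is the expression in the theorem.

It remains to discard $m=1,2$. We have $f_1=\frac12\ge f_3$. Passing from $f_2$ to $f_3$ adds $4h$ to the numerator. It adds at least $14h$ to the denominator, because $t_3-t_2\ge(k^2-4)/12>6$. Since $h\le x$ and $t_2\le9K/16$, we have $f_2\ge8/25>4/14$. Hence $f_3\le f_2$.

*Upper bounds.* We use one construction for both parts. Start with $s$ *centers* and $k-s-1$ *fillers*, with the fillers at mutual distance $x$. Choose the remaining parameters as follows.

- **Part 1.** Let $s=m$ attain the minimum, and let $w_1,\dots,w_s$ be balanced with sum $k$. Filler–center distances are $x$, center–center distances are $\frac12$, and $b_i=\frac12$.
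- **Part 2.** Take a profile attaining $\Lambda_k(x)$, with $h=\frac12-2x$ and one center per positive weight. Center $i$ is at distance $x+h\ell_i$ from each filler and $2x+h\ell_{ij}$ from center $j$. Put $b_i=2x+h\ell_i$.

Both choices define metrics. In part 1, all distances lie in $[x,2x]$. In part 2, the triangle inequalities follow from $\ell_i\le\ell_{ij}\le\ell_i+\ell_j$.

Attach $w_i$ *leaves* to center $i$ by edges of length $x$, take shortest-path distances, and truncate them at $1$. *Group $i$* consists of center $i$ and its leaves. Finally, add a *hub* at distance $x$ from each filler and $b_i$ from every item of group $i$. The triangle inequalities involving the hub follow from three facts, valid in both parts:

- Distances within group $i$ are at most $2b_i$.
- Distances between a filler and group $i$ lie in $[b_i-x,\,b_i+x]$.
- Distances between groups $i\ne j$ lie in $[\max\{b_i,b_j\},\,b_i+b_j]$.

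All distances lie in $[x,1]$. The set $O$ of the $k$ leaves has dispersion at least $2x$, so $d_k^*/D\ge\delta$.

Start the heuristic at the hub. A group from which nothing has been chosen is at distance exactly $b_i\ge x$ from the chosen set. Fillers, and leaves of chosen centers, are at distance $x$. The heuristic may therefore choose all centers in nonincreasing order of $b_i$, and then all fillers.

In part 1, this run gives
$$W(S^{\mathrm{Gr}})=xK+\Big(\frac12-x\Big)\binom{m+1}2,\qquad W(O)=2xK+(1-2x)t_m,$$
whose ratio is $f_m$. In part 2, it gives $W(S^{\mathrm{Gr}})=A+xs$ and $W(O)=B$. The bound follows from $xs/A\le s/K\le1/(k-1)$. ∎

### Proof of Theorem 4.4

First, $S^\dagger$ is a $d_k^*$-net. Otherwise some item is farther than $d_k^*$ from all of $S^\dagger$. Substituting it for an endpoint of a closest pair keeps the dispersion at least $d_k^*$ and reduces the number of pairs at distance $d_k^*$, a contradiction.

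For the asymptotic bounds, it now suffices to consider an $r$-net $S$ with $r\ge xD$, where $x\in(0,1]$. Write
$$\xi\triangleq F_k(x)-x=\min_{m\ge2}\frac{x+m^2/k}{m-1}.$$
Taking $m=\lceil\sqrt k\rceil+1$ shows that $\xi\le4/\sqrt k$. Since $F_k(x)\le(1+4\xi)\max\{x,\frac14\}$, we have

$$\max\{x,\tfrac14\}\ge(1-4\xi)F_k(x).\tag{6}$$

If $x>\frac14$, combine (6) with the trivial bound $\rho(S)\ge x$.

Suppose that $x\le\frac14$, and put $\gamma=1-4x$. The term $m=0$ of (2) equals $\frac14$ and is covered by (6). By the upper bound on $t_m$, a term with $m\ge2$ is at least $1-1/k$ times

$$\frac{x+\gamma m/k}{1-\gamma/m}=x+\gamma\,\frac{x+m^2/k}{m-\gamma}\ge x+\gamma^2\xi\ge F_k(x)-8x\xi\ge(1-8\xi)F_k(x).$$

The first inequality uses $\frac{m-1}{m-\gamma}\ge\frac1{2-\gamma}\ge\gamma$. Taking $x=\delta$ and $x=\delta/2$ proves the two asymptotic bounds.

For the last statement, apply (2) with $x=\min\{r/D,\frac14\}$. We have $t_m\le mt_2/2$ for all $m\ge2$. Indeed, $t_3\le k^2/3\le3(k^2-1)/8\le 3t_2/2$, and $t_m\le K\le2t_2$ for $m\ge4$. Every term of (2) is therefore at least $\min\{\frac14,(k-1)/t_2\}$. For $k\ge15$, this minimum is $(k-1)/t_2$, because $(k-1)/t_2\le4/(k+1)\le\frac14$. ∎

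### Proof of Claim 4.5

*Part 1.* The expression minimized in $F_k(x)$ equals $x+\frac{x+1/k}{m-1}+\frac{m+1}k$. Comparing consecutive terms shows that the least $m\ge2$ with $m(m-1)\ge kx+1$ is a minimizer. For $x\le1$, it is at most $k-2$. Take this $m$ for $x=\delta$.

Create a *core* of $k$ items at mutual distance $\delta$, and $m$ groups, each consisting of $k$ items at mutual distance $\eta$. Core–group distances are $\frac12$, and distances between different groups are $1$. This is a metric with $D=1$. Since $m+1<k$, every $k$-set has two items in the core or two in the same group. Hence $d_k^*=\delta$.

A set $S$ of dispersion greater than $\eta$ has at most one item in each group. Charging $\frac12$ to each group endpoint of a pair gives
$$W(S)\le\delta K+\frac{m(k-1)}2=K\Big(\delta+\frac mk\Big).$$
A set spread evenly over the groups has total distance at least $t_m\ge(1-1/m)K$. Thus $\rho(S)\le F_k(\delta)$.

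*Part 2.* Take the $k-1$ points $0,\epsilon,\dots,(k-2)\epsilon$ and $k$ distinct points in $[1,1+\epsilon/2]$, with $\epsilon$ small. Every dispersion-optimal set consists of all left points and one right point. So does every greedy set: its first two items lie on opposite sides, and afterwards each unchosen left point is farther from the chosen set than every right point. As $\epsilon\to0$, the total distance of such a set tends to $k-1$, while the optimum tends to $t_2$. ∎

### Proof of Theorem 4.6

We use the following case of [8, Theorem 1]. Under Almost-ETH, no polynomial-time algorithm, given an $N$-vertex graph $H$ and $k\le N$, distinguishes between these cases:

- $H$ has a $k$-clique.
- Every $k$ vertices of $H$ span at most $2^{-\sqrt{\log N}}\binom k2$ edges.

Suppose that an algorithm as in the theorem exists. Bounded $k$ can be handled by enumeration, so assume that $k$, and hence $N$, is large.

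Put $\delta=\delta(k)$ and use the input of Claim 4.5(1) with three changes. Choose $m$ for $x=\delta/2$, and set $\eta=\alpha\delta/2$. Replace the core by the vertices of $H$, at distance $\delta$ if adjacent and $\delta/2$ otherwise. The result is again a metric with $D=1$.

If $H$ has a $k$-clique, then $d_k^*=\delta$, so the returned set $S$ has at most one item per group. Let $e$ be the number of edges of $H$ inside $S$. The estimates in Claim 4.5(1) give

$$(1+\epsilon)K\Big(\frac\delta2+\frac mk\Big)\le W(S)\le K\Big(\frac\delta2+\frac mk\Big)+\frac\delta2\,e.$$

Hence $e\ge\epsilon K$. In the second case, no set of at most $k$ vertices spans $\epsilon K$ edges. Running the algorithm within its time bound and counting edges therefore distinguishes the cases, a contradiction. ∎
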